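\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\title{A One-Step Proof that Metropolis--Hastings\\
Dominates Importance Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sampler with the wrong distribution can be corrected by drawing several
candidates and using their importance weights to keep one. Independence
Metropolis--Hastings (MH) and sampling-importance-resampling (SIR) are two
standard ways to do so. Kurennoy, Yarullin, and Reid proved that, for equal
numbers of candidates, no convex $f$-divergence places SIR closer to the target
than MH. The existing arguments first identify the law of MH with that of a
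third algorithm, priority sampling. We give a short direct proof. We compare two
uses of one extra candidate: adding it to an SIR pool, and proposing it in an MH
update after resampling. The two output expectations are given by the same
formula, except that MH has the smaller denominator. Induction and convexity
then yield the full theorem, together with an exact criterion for equality.
\end{abstract}

\section{Introduction}\label{sec:introduction}

When language-model policies are combined at decoding time, the distribution
that is easy to sample is usually not the one that is wanted. Token-by-token
decoding produces a proposal $q$, whereas the target is
\begin{equation}\label{eq:target}
    p(y)=\frac{q(y)\rho(y)}{Z},\qquad Z=\E_q\rho,
\end{equation}
for a weight $\rho$ that can be computed during generation. Given $M$
independent candidates from $q$, one can run independence Metropolis--Hastings
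(MH) through them and keep the final state. One can also apply
sampling-importance-resampling (SIR), which makes a single weighted draw from the
pool.

The main theorem of \citet{kurennoy2026} says that \emph{the first choice is
never worse, whatever the budget and whatever the convex $f$-divergence}, and
gives conditions under which it is strictly better. The weak inequality also
follows from slightly earlier results of \citet{shin2026}. Both papers reach MH
through an auxiliary priority-sampling rule, which must be shown to have exactly
the same output law.

In this paper, we prove the theorem from the definition of a single MH update,
without computing the output law of the chain. We make two contributions.

\begin{enumerate}
    \item We give a \textbf{one-step comparison of MH and SIR}
    (Lemma~\ref{lem:step}), whose proof consists of exchanging two candidates.
    Combined with the classical monotonicity of the MH kernel, it replaces both
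    the priority representation and the coupling built on it.

    \item We obtain \textbf{all cases of strictness from one argument}. With at
    least two candidates, the two divergences are equal only if both vanish
    (Theorem~\ref{thm:dominance}). This includes the strictness statements of
    \citet{kurennoy2026}.
\end{enumerate}

The complete proof is in Appendix~\ref{app:proofs}. It uses only finite sums and
elementary facts about convex functions.

\section{Correcting a proposal by selection}\label{sec:setting}

We work in the generality of \citet[Section~3]{kurennoy2026}. The state space is
finite, $q$ is a strictly positive law, $\rho$ is a strictly positive function,
and $p$ is given by~\eqref{eq:target}.

Let $K$ be the MH kernel. From state $x$, it draws $Y\sim q$, moves to $Y$ with
probability $\min\{1,\rho(Y)/\rho(x)\}$, and otherwise stays at $x$. One
candidate is spent on initialization, so the MH law at budget $M$ is
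$H_M=qK^{M-1}$. The SIR law $S_M$ is obtained by drawing iid
$Y_1,\ldots,Y_M\sim q$ and returning $Y_j$ with probability
$\rho(Y_j)/\sum_k\rho(Y_k)$. Thus $H_1=S_1=q$. Both $H_M$ and $S_M$ are strictly
positive, since all candidates equal $y$ with probability $q(y)^M$.

Our argument passes through the law $S_nK$, which resamples among $n$ candidates
and then makes one MH update. Like $S_{n+1}$ and $H_{n+1}$, it costs $n+1$
candidates.

\begin{example}\label{ex:binary}
Take two states with $q=(1/2,1/2)$ and $\rho=(1,2)$, and identify each law with
its mass on the heavier state. Then $S_2=7/12$ and $H_2=5/8$. An MH update ends
in the heavier state with probability $3/4$ if it starts there, and $1/2$
otherwise. At budget three,
\[
    S_3=\frac{49}{80}\;<\;S_2K=\frac{31}{48}\;<\;
    H_3=H_2K=\frac{21}{32}\;<\;p=\frac23.
\]
The first inequality says that the third candidate does more as an MH proposal
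than as a member of the pool. The second says that an update preserves the lead
that MH already had.
\end{example}

Call a real function $g$ on the state space \emph{increasing} if
$\rho(x)\le\rho(y)$ implies $g(x)\le g(y)$, and \emph{decreasing} if $-g$ is
increasing. Write $Kg(x)=\sum_yK(x,y)g(y)$, so that $\E_{\mu K}g=\E_\mu Kg$, and
let $a_+=\max\{a,0\}$. An update returns its proposal $Y$ unless it rejects, and
a rejection replaces $g(Y)$ by $g(x)$. Hence, for every $g$,
\begin{equation}\label{eq:update}
    Kg(x)=\E_qg+\E_{Y\sim q}\!\left[
    \left(1-\frac{\rho(Y)}{\rho(x)}\right)_{\!+}\bigl(g(x)-g(Y)\bigr)\right].
\end{equation}
This formula gives a quick proof of the following known facts, whose sources are
discussed in Section~\ref{sec:literature}.

\begin{lemma}[Monotonicity of MH]\label{lem:monotone}
If $g$ is increasing, then so is $Kg$. For every $M\ge1$, the ratio $H_M/p$ is
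decreasing.
\end{lemma}

The proof is in Appendix~\ref{app:monotone}.

\section{Theoretical comparison of the two corrections}\label{sec:theory}

\subsection{Dominance and the case of equality}

For a convex function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$ and a positive law
$\mu$, put
\[
    D_f(\mu\|p)=\sum_yp(y)f\bigl(\mu(y)/p(y)\bigr).
\]
Jensen's inequality gives $D_f\ge0$. Total variation is the case $f(u)=|u-1|/2$.
In that case, and whenever $f$ is strictly convex, $D_f(\mu\|p)=0$ forces
$\mu=p$.

\begin{theorem}[Dominance of MH over SIR]\label{thm:dominance}
All such $f$ and all budgets $M\ge1$ satisfy
\begin{equation}\label{eq:dominance}
    D_f(H_M\|p)\le D_f(S_M\|p).
\end{equation}
If $M\ge2$, equality holds only when both sides are $0$. If $M\ge2$ and $p\ne q$,
the inequality is strict for total variation and for every strictly convex $f$.
\end{theorem}
\begin{proof}[Proof idea]
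The two comparisons in Example~\ref{ex:binary} hold in general. For increasing
$g$, they give the induction step
$\E_{H_n}Kg\ge\E_{S_n}Kg\ge\E_{S_{n+1}}g$. The supporting lines of $f$ at $H_M/p$
supply one particular increasing $g$, for which the resulting inequality
implies~\eqref{eq:dominance}. Appendix~\ref{app:dominance} gives the details.
\end{proof}

Apart from the added equality criterion, this is Theorem~1 of
\citet{kurennoy2026}. The proof of~\eqref{eq:dominance} also works on general
state spaces with unbounded weights (Appendix~\ref{app:general}).

\subsection{Two uses of one extra candidate}

The next lemma is the only place where SIR has to be analyzed. In it,
$Y_1,\ldots,Y_n$ form the existing pool and $Y_0$ is the extra candidate.

\begin{lemma}[One-step comparison]\label{lem:step}
Let $n\ge1$, let $Y_0,\ldots,Y_n$ be iid from $q$, and let $g$ be any real
function. Put $r_j=\rho(Y_j)$, $g_j=g(Y_j)$, and
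\[
    T=\sum_{j=1}^nr_j,\qquad
    \Delta=\sum_{j=1}^n(r_j-r_0)_+(g_j-g_0).
\]
Then
\begin{equation}\label{eq:step}
    \E_{S_n}Kg=\E_qg+\E\!\left[\frac{\Delta}{T}\right],
    \qquad
    \E_{S_{n+1}}g=\E_qg+\E\!\left[\frac{\Delta}{T+r_0}\right].
\end{equation}
In particular, $\E_{S_n}Kg\ge\E_{S_{n+1}}g$ for increasing $g$, with equality
only if $g$ is constant.
\end{lemma}

The proof is in Appendix~\ref{app:step}. The two formulas show where SIR loses:
it counts the weight of the extra candidate in its denominator, and the MH update
does not.

\section{Related work}\label{sec:literature}

\paragraph{Proofs through priority sampling.}
\citet{deligiannidis2024} ask whether MH or SIR makes better use of a pool of
proposals, and compare their bias rates. The two comparisons at a fixed budget
that we know of rely on the rule that returns the candidate maximizing
$\rho(Y_j)/U_j$, with iid uniform $U_j$. \citet{shin2026} call it the uniform
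race. They show, on general state spaces, that it dominates SIR in every convex
$f$-divergence and that its law is $H_M$. \citet{kurennoy2026} establish the
latter identity by an induction over candidate pools, using integral formulas for
the selection probabilities. They then couple the rule with an exponential race
for SIR, compute $H_M/p$ as an integral, and prove strictness by constructing an
event on which the races disagree. As they note, the integral for $H_M/p$ can
also be taken from the exact solution of the chain by \citet{smith1996}. Our proof
needs neither the races nor that solution. It does retain the last part of their
plan: the supporting-line argument in our Step~2 is the one in their Step~3.

\paragraph{Monotone Markov chains.}
\citet{corcoran2002} use the monotonicity of independence MH in the weight order
for perfect sampling. \citet{fill2013} show how monotonicity carries a one-step
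comparison of two reversible chains to all times, and they use the fact that such
chains preserve decreasing density ratios. Lemma~\ref{lem:monotone} consists of
these known observations, which also appear in
\citet[Appendix~B.1]{kurennoy2026}. Our induction follows the pattern of Fill and
Kahn, with the sequence of SIR laws in place of the second chain.

\paragraph{Peskun comparisons.}
For $n=1$, Lemma~\ref{lem:step} compares the Metropolis and Barker acceptance
rules, as in \citet{peskun1973}. For larger $n$, its closest relative is the
off-diagonal domination of iterated SIR by the multiple-try kernel of
\citet{yang2023}, proved in \citet[Appendix~B.1]{kurennoy2026} and
\citet[Theorem~2.2]{bertholom2026}. The inequality in Lemma~\ref{lem:step} could
be extracted from that domination and the kernel decomposition in the first of
these references. There, the tools serve to extend the priority-sampling
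comparison to block schedules. What we add is the direct
computation~\eqref{eq:step} and the observation that this one step suffices for
the original theorem.

\section{Conclusion}\label{sec:conclusion}

The advantage of MH over SIR can be verified one candidate at a time. An extra
candidate shifts more mass toward large weights as an MH proposal than as a member
of the pool, later updates preserve this lead, and the decreasing ratio $H_M/p$
ensures that the shift is toward the target. The priority representation remains
useful for other purposes, such as merging batches, and our argument does not
recover it.

\subsection*{AI use statement}
An AI model produced the argument and the text. No step relies on numerical
computation.

\appendix
\section{Proofs of the lemmas and the theorem}\label{app:proofs}

We derive both lemmas from the update formula~\eqref{eq:update} and then combine
them. No result from the cited papers is assumed.

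\subsection{Monotonicity of the update}\label{app:monotone}

\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
Let $g$ be increasing and fix $Y$ in~\eqref{eq:update}. The first factor inside
the expectation vanishes unless $\rho(Y)<\rho(x)$, in which case $g(Y)\le g(x)$.
We may therefore replace the second factor by $(g(x)-g(Y))_+$. Both factors are
now nonnegative increasing functions of $x$. Hence their product is increasing,
and so is $Kg$.

For $x\ne y$, the quantity $p(x)K(x,y)=q(x)q(y)\min\{\rho(x),\rho(y)\}/Z$ is
symmetric in $x$ and $y$. Thus $(\mu K)/p=K(\mu/p)$ for every law $\mu$, and
$H_M/p=K^{M-1}(Z/\rho)$. This is decreasing, by the first claim applied repeatedly
to $-Z/\rho$.
\end{proof}

\subsection{Exchanging two candidates}\label{app:step}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Resampling from $Y_1,\ldots,Y_n$ returns $Y_j$ with probability $r_j/T$.
Applying~\eqref{eq:update} at $x=Y_j$, with proposal $Y_0$, gives
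\[
    \E_{S_n}Kg-\E_qg
    =\sum_{j=1}^n\E\!\left[\frac{r_j}{T}
      \left(1-\frac{r_0}{r_j}\right)_{\!+}(g_j-g_0)\right]
    =\E\!\left[\frac{\Delta}{T}\right].
\]
Resampling from $Y_0,\ldots,Y_n$ returns $Y_j$ with probability $r_j/(T+r_0)$.
Since $\E g_0=\E_qg$,
\[
    \E_{S_{n+1}}g-\E_qg
    =\sum_{j=1}^n\E\!\left[\frac{r_j(g_j-g_0)}{T+r_0}\right].
\]
In the numerator, write $r_j=(r_j-r_0)_++\min\{r_j,r_0\}$. Exchanging $Y_j$ and
$Y_0$ preserves the joint law of the candidates and the total $T+r_0$, but
reverses the sign of
\[
    \frac{\min\{r_j,r_0\}\,(g_j-g_0)}{T+r_0}.
\]
This term therefore has mean $0$. The remaining terms sum to
$\E[\Delta/(T+r_0)]$, which proves~\eqref{eq:step}.

If $g$ is increasing, every summand of $\Delta$ is nonnegative, so
$\Delta/T\ge\Delta/(T+r_0)$. If also $g(x)>g(y)$ for some $x,y$, then
$\rho(x)>\rho(y)$. Thus $\Delta>0$ on the event $\{Y_1=x,\,Y_0=y\}$, which has
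positive probability, and the inequality between the expectations is strict.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dominance}}\label{app:dominance}

\paragraph{Step 1: Induct on the budget.}
We claim that
\begin{equation}\label{eq:order}
    \E_{H_M}g\ge\E_{S_M}g\qquad\text{for every increasing }g,
\end{equation}
and that for $M\ge2$ equality requires $g$ to be constant. For $M=1$, both laws
are $q$. Suppose that~\eqref{eq:order} holds for $M=n$, and let $g$ be increasing.
Then $Kg$ is increasing by Lemma~\ref{lem:monotone}, so
\[
    \E_{H_{n+1}}g=\E_{H_n}Kg\ge\E_{S_n}Kg\ge\E_{S_{n+1}}g.
\]
The last inequality is Lemma~\ref{lem:step}, and it is strict unless $g$ is
constant.

\paragraph{Step 2: Choose the test function.}
Let $h=H_M/p$ and $g=-f'_+(h)$, where $f'_+$ is the right derivative of $f$. By
convexity, $f'_+$ is finite and nondecreasing on $(0,\infty)$. By
Lemma~\ref{lem:monotone}, $h$ is decreasing, so $g$ is increasing. For any positive
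law $\mu$, convexity also gives $f(\mu/p)-f(h)\ge(h-\mu/p)\,g$ pointwise. Averaging
under $p$ yields
\begin{equation}\label{eq:support}
    D_f(\mu\|p)-D_f(H_M\|p)\ge\E_{H_M}g-\E_\mu g.
\end{equation}
For $\mu=S_M$, the right side is nonnegative by~\eqref{eq:order}. This
proves~\eqref{eq:dominance}.

\paragraph{Step 3: Identify the case of equality.}
Suppose that $M\ge2$ and that~\eqref{eq:dominance} is an equality. Then
\eqref{eq:support} with $\mu=S_M$ forces equality in~\eqref{eq:order}, so $g$ is
constant. Now~\eqref{eq:support} with $\mu=p$ reads $-D_f(H_M\|p)\ge0$. Hence both
sides of~\eqref{eq:dominance} are $0$.

For total variation or strictly convex $f$, it follows that $H_M=p=S_M$. Step~1,
applied to the increasing function $\rho$, then shows that $\rho$ is constant,
that is, $p=q$. \qed

\section{Extension to general state spaces}\label{app:general}

This appendix is not needed for Theorem~\ref{thm:dominance}. It shows that the same
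argument covers the general state spaces considered by \citet{shin2026}, when the
weights are positive.

\begin{proposition}[Dominance without finiteness]\label{prop:general}
Let $q$ be a probability law on a measurable space, and let $\rho$ be measurable
with $0<\rho<\infty$ and $Z=\E_q\rho<\infty$. Put $dp=\rho\,dq/Z$ and
$D_f(\mu\|p)=\E_pf(d\mu/dp)\in[0,\infty]$. Then~\eqref{eq:dominance} holds for
every $M\ge1$ and every $f$ as in Theorem~\ref{thm:dominance}.
\end{proposition}
\begin{proof}
For bounded measurable $g$, the proofs of~\eqref{eq:update}, \eqref{eq:step},
\eqref{eq:order}, and the first claim of Lemma~\ref{lem:monotone} are unchanged,
since all integrands are bounded.

The accepted moves contribute the symmetric measure
$\min\{\rho(x),\rho(y)\}\,q(dx)q(dy)/Z$ to $p(dx)K(x,dy)$. As before, $H_M$
therefore has density $h=K^{M-1}(Z/\rho)$ with respect to $p$. This function is
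positive, and it is finite because $K(1/\rho)\le2/\rho$. It is decreasing, being
the limit of the decreasing functions $K^{M-1}\min\{Z/\rho,k\}$ as $k\to\infty$. By
exchangeability of the candidates, $S_M$ has the positive finite density
\[
    s(y)=\E\!\left[\frac{MZ}{\rho(y)+\rho(Y_2)+\cdots+\rho(Y_M)}\right].
\]

If $f$ is Lipschitz, then $-f'_+(h)$ is bounded and $f(h)$ and $f(s)$ are
$p$-integrable, so Step~2 applies. For general $f$ and $k\ge2$, let $f_k$ equal $f$
on $[1/k,k]$ and continue outside this interval along supporting lines at its
endpoints. Each $f_k$ is convex and Lipschitz, $f_k(1)=0$, and $f_k\uparrow f$.
Monotone convergence in $\E_pf_k(h)\le\E_pf_k(s)$ completes the proof.
\end{proof}

\end{document}
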